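# Spectral Learning of Finitely Correlated States without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of finitely correlated states from local measurements. These are the states of a quantum spin chain that are generated by a finite memory, and they include hidden Markov models. Existing efficient guarantees in trace norm deteriorate with the least non-zero singular value of a Hankel matrix, which can be arbitrarily small. We remove this dependence. For local dimension $d$ and realisation dimension $m$, a thresholded spectral algorithm learns the first $t$ sites to error $\varepsilon$ from $(mdt)^{O(m)}/\varepsilon^2$ copies of a window of $4m+3$ sites, in comparable time. Under a minorisation condition with constant $\alpha$, which every depolarised memory satisfies, $(md/\alpha)^{O(m)}t^2/\varepsilon^2$ copies suffice. The main difficulty is that neither the true model nor its estimate is a contraction. We subtract the minorising part from the data and learn the remaining sub-stochastic model, using a triangularisation theorem to control the estimate. Two lower bounds show that an exponent linear in $m$ is necessary: unconditionally for learners using short windows, and for all learners if sparse noisy parity is hard.

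## 1 Introduction

Finitely correlated states (FCSs) describe chains of quantum systems in which all correlations across a cut pass through a finite-dimensional memory (Fannes et al., 1992). Their marginals are matrix product operators with the same tensor at every site. The class contains the mixed states emitted by a repeated quantum channel, and its diagonal members include all hidden Markov models (HMMs).

When the tensor is unknown, the standard approach estimates a Hankel matrix of local statistics and inverts it on its leading singular subspace. Hsu et al. (2012) analysed this spectral method for HMMs. Baumgratz et al. (2013) gave a related reconstruction of mixed quantum states under an invertibility condition. The strongest result that we know for general FCSs is due to Fanizza et al. (2023), who learn $t$ sites in trace norm from $O(t^2)$ copies of a local marginal. Their constant grows with the inverse of the least retained singular value, which also limits their robustness to model error. This value can be arbitrarily small, even for a rapidly mixing two-state chain. This leaves open whether *every* FCS of fixed dimension can be learned in polynomial time. To our knowledge, the answer was unknown even for qubits.

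Other approaches avoid conditioning by changing the problem. Pure matrix product states can be learned with sequential unitary control (Cramer et al., 2010), and low-rank classical models with conditional queries (Liu and Moitra, 2025). Quantum hypothesis selection needs few copies but is not computationally efficient (Bădescu and O'Donnell, 2021). Abraham et al. (2023) analyse two-state HMMs near degeneracy. Discarding small singular values can cause large errors (Kulesza et al., 2014), and the truncation bounds of Kulesza et al. (2015) and Balle et al. (2015) concern quadratic losses. Noisy parity makes site-dependent models hard to learn (Kearns et al., 1994; Mossel and Roch, 2006), but does not rule out homogeneous models of fixed dimension.

Our starting point comes from average-reward control. Alkır et al. (2026) subtract a minorising measure $\xi$ from a transition kernel $p$. The sub-stochastic kernel $\tilde p=p-\xi$ defines an equivalent problem with a strict contraction, whose resolvent controls perturbations. The device goes back to Doeblin's condition and to Ross (1968). We choose $\xi$ proportional to the initial state of the memory. With this choice the subtraction can be performed on the observed statistics, although the memory is hidden and need not be identifiable.

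Contraction alone does not finish the argument. It holds in an unknown norm, which may be arbitrarily far from the norm in which the data are accurate. We show that the cost of passing between the two norms depends only on the number of directions in which they disagree.

### 1.1 Contributions

(i) **Arbitrary states.** Every FCS of fixed dimension is learnable in time polynomial in $d$, $t$ and $1/\varepsilon$, from single-site measurements on a window of constant length.

(ii) **Minorised states.** Under minorisation, the number of copies is proportional to $t^2/\varepsilon^2$, with a constant depending only on $m$, $d$ and $\alpha$.

(iii) **Stable truncation.** We give an explicit threshold for which the error of the spectral algorithm is linear in the noise, uniformly over all contractive models.

(iv) **Lower bounds.** The exponents in (i) and (ii) must grow linearly in $m$. For learners using a fixed window, the quadratic bound in (ii) fails without minorisation.

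### 1.2 Organisation

Section 2 defines the model and states the main theorem. Section 3 shows how to learn contractive series, and Section 4 recovers the state from such a series. Section 5 proves the lower bounds, and Section 6 concludes. Two supporting proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Finitely Correlated States

Fix $d\ge2$. Let $\mathcal T_k$ be the real space of Hermitian operators on $(\mathbb C^d)^{\otimes k}$, with $\mathcal T_0=\mathbb R$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Elements of the spaces $\mathcal T_k$ are multiplied by the tensor product. The trace norm is multiplicative, and it does not increase when some sites are traced against an observable of norm at most one.

Let $O_z$, $1\le z\le d^2$, be the observables $E_{ii}$, $E_{ij}+E_{ji}$ and $\mathrm i(E_{ij}-E_{ji})$ for $i<j$, where the $E_{ij}$ are matrix units. Put $B_z=O_z/\operatorname{tr}O_z^2$. For a word $w$, let $O_w$ and $B_w$ be the corresponding tensor products. Then $\|O_w\|=\|B_w\|_1=1$, and $X=\sum_{|w|=k}\operatorname{tr}(O_wX)B_w$ for $X\in\mathcal T_k$.

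**Definition 1.** A *series* is a sequence $F_k\in\mathcal T_k$, $k\ge0$. A *realisation of dimension $m$* consists of a real row vector $a$, a real column vector $b$ and a matrix $K\in\mathcal T_1^{m\times m}$ with $F_k=aK^kb$ for all $k$. A *finitely correlated state* is a series $\omega$ of density matrices that has a realisation, with $\omega_k$ the marginal of $\omega_{k+1}$ on the first $k$ sites.

We do not require shift invariance. Writing $K=\sum_zK_zB_z$ and $K_w=K_{w_1}\cdots K_{w_k}$, the *coefficients* of $F$ are
$$f(w):=\operatorname{tr}(O_wF_{|w|})=aK_wb .$$
The least dimension $r$ of a realisation is the rank of the real matrix $(f(uw))_{u,w}$, so complex realisations give nothing more. In a minimal realisation, both families $\{aK_w\}$ and $\{K_wb\}$ span $\mathbb R^r$ (Schützenberger, 1961). An HMM with $m$ states has $r\le m$, and a quantum memory of dimension $D$ gives $r\le D^2$.

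### 2.2 Minorisation and the Sub-Stochastic Series

Let $(a,K,b)$ realise a state $\omega$. For $\alpha\in(0,1/2]$, define
$$\tilde K:=K-\alpha Kba,\qquad \tilde\omega_k:=a\tilde K^kb,\qquad \kappa:=1-\alpha .$$
The subtracted term emits one site and then restarts the memory. The next identity shows that $\tilde\omega$ can be computed from $\omega$ alone.

**Lemma 2 (Renewal identity).** *For $k\ge1$,*
$$\tilde\omega_k=\kappa\sum_{j\ge1}(-\alpha)^{j-1}\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}\omega_{k_1}\otimes\dots\otimes\omega_{k_j}. \tag{1}$$
*In particular, $\operatorname{tr}\tilde\omega_k=\kappa^k$.*

*Proof.* Expand $a[K(I-\alpha ba)]^kb$. Since $ab=1$, the last factor gives $(I-\alpha ba)b=\kappa b$. Each of the other $k-1$ factors either joins two sites or cuts between them with weight $-\alpha$. Taking traces gives $\kappa(1-\alpha)^{k-1}$. ∎

**Assumption 3 (Minorisation).** For a known $\alpha\in(0,1/2]$, every $\tilde\omega_k$ is positive semidefinite.

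Under this assumption, $\|\tilde\omega_k\|_1=\kappa^k$.

**Remark 4.** For an HMM with transition kernel $p$ and initial law $a$, passing to $\tilde K$ replaces $p(y\mid x)$ by $p(y\mid x)-\alpha a(y)$. Assumption 3 therefore holds if all transition probabilities are at least $\alpha$.

Next, let a channel $\mathcal E$ emit a site from a memory of dimension $D\ge2$ with initial state $\varrho$. Suppose that the memory is then depolarised with probability $q$. The map corresponding to $\tilde K$ is
$$(1-q)\mathcal E+(\operatorname{tr}_{\rm mem}\mathcal E)\otimes(qI/D-\alpha\varrho).$$
It is completely positive for $\alpha=q/D$, so the assumption holds for every $\mathcal E$.

### 2.3 The Learning Problem

The learner knows $d$, an upper bound $m$ on the dimension, and a target length $t$. It receives independent copies of a marginal of $\omega$. Its output is a matrix product operator, which need not be positive.

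**Theorem 5 (Main result).** *Let $\omega$ be an FCS of dimension at most $m$, and let $\varepsilon,\beta\in(0,1)$. Set $\tau=1/\alpha$ under Assumption 3, and $\tau=2t$ without it. For an absolute constant $C$, single-site measurements on*
$$(md\tau)^{Cm}\,\frac{t^2}{\varepsilon^2}\,\log\frac2\beta$$
*copies of $\omega_{4m+3}$ suffice to compute matrix product operators $\hat\omega_k$ of bond dimension at most $m$ such that, with probability at least $1-\beta$,*
$$\|\hat\omega_k-\omega_k\|_1\le\varepsilon\qquad(1\le k\le t).$$
*The computation consists of averaging the outcomes, one singular value decomposition of size $d^{O(m)}$, and $d^{O(m)}$ further arithmetic operations.*

For diagonal states, the theorem gives learning in total variation from ordinary samples.

## 3 Learning Contractive Series

Throughout this section, $F$ is a series with a minimal realisation $(a,K,b)$ of dimension $1\le r\le m$, and
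$$\|F_k\|_1\le\kappa^k\quad(k\ge0),\qquad \kappa=1-1/\tau,\qquad\tau\ge2 .$$

The operator $aK_uK^sK_wb$ is obtained from $F_{|u|+s+|w|}$ by tracing the outer sites against $O_u$ and $O_w$. Its trace norm is therefore at most $\kappa^s$. By minimality, each entry of $K^s$ is a fixed linear combination of such operators, so
$$\sup_s\kappa^{-s}\|(K^s)_{ij}\|_1<\infty. \tag{2}$$
Only the finiteness of this supremum will be used.

### 3.1 Admissible Norms and Triangularisation

Multiplication by $K$ sends row vectors in $\mathcal T_k^r$ to $\mathcal T_{k+1}^r$. We need norms on all these spaces at once.

**Definition 6.** A family $N$ of norms on the spaces $\mathcal T_k^r$ is *admissible* if

(a) $N(Xc)=\|X\|_1N(c)$ for $X\in\mathcal T_k$ and $c\in\mathbb R^r$;

(b) $N\big((\operatorname{tr}Ov_i)_{i\le r}\big)\le N(v)$ for $v\in\mathcal T_k^r$ and $O\in\mathcal T_k$ with $\|O\|\le1$.

For positive weights $h\in\mathbb R^r$, put $W_h(v):=\sum_ih_i\|v_i\|_1$. For any admissible $W$, put
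$$W^{[\gamma]}(v):=\sup_{s\ge0}\gamma^{-s}W(vK^s).$$
By (2) and the two properties of the trace norm in Section 2.1, both $W_h$ and $W_h^{[\gamma]}$ are admissible when $\gamma\ge\kappa$. Moreover, $W_h^{[\gamma]}(vK)\le\gamma W_h^{[\gamma]}(v)$.

The next result transfers contraction from one norm to another. For a single matrix, its second part resembles the estimates obtained from Schur triangularisation or from Turán's power-sum inequalities.

**Theorem 7 (Triangularisation).** *Let $W$ be admissible, with $W(vK)\le MW(v)$ for some $M\ge1$. Let $\kappa\le\gamma<\gamma'\le\gamma+1$, and put $\Gamma:=1+2m^2M/(\gamma'-\gamma)$.*

*(i) Suppose $N$ is admissible, $N(vK)\le\gamma N(v)$, and $W\le N$ on a subspace of $\mathbb R^r$ of codimension $n$. Then $W^{[\gamma']}\le\Gamma^{n+1}(W+N)$.*

*(ii) In all cases, $W^{[\gamma']}\le\Gamma^{m+1}W$.*

*Proof.* By John's ellipsoid theorem, there are Euclidean norms on $\mathbb R^r$ with
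$$N\le|\cdot|_N\le\sqrt mN,\qquad W\le|\cdot|_W\le\sqrt mW.$$
Choose a basis $c_1,\dots,c_r$ that is orthonormal for the first and orthogonal for the second. Order it so that $s_i:=|c_i|_W$ is non-increasing. On the given subspace, $|\cdot|_W\le\sqrt m|\cdot|_N$. The min–max principle then gives $s_i\le\sqrt m$ for $i>n$.

Write $v=\sum_iX_ic_i$. Property (a), and property (b) with $O=\operatorname{sign}X_i$, give
$$\begin{aligned}N(v)&\le\sum_i\|X_i\|_1,& \|X_i\|_1&\le\sqrt m\,N(v),\\ W(v)&\le\sum_is_i\|X_i\|_1,& s_i\|X_i\|_1&\le\sqrt m\,W(v).\end{aligned}$$

Let $D_j(v)$ be the $N$-distance from $v$ to the subspace $\mathcal V_j=\{X_1=\dots=X_j=0\}$, and put $Y_j:=s_jD_j$. These are seminorms, and $D_1\le\dots\le D_r=N$. The inequalities above give
$$\|X_j\|_1/\sqrt m\le D_j(v)\le\sum_{i\le j}\|X_i\|_1 .$$
Consequently,
$$W\le\sqrt m\sum_jY_j,\qquad Y_j\le m^{3/2}W. \tag{3}$$

Fix $j$, and write $v=v'+v''$ with $v''\in\mathcal V_j$ and $N(v')=D_j(v)$. For $i\le j$ we have $D_i(v'')=0$. For $i>j$ we have $D_i(v'')\le D_i(v)+D_j(v)\le2D_i(v)$. Hence (3) yields
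$$Y_j(vK)\le s_jN(v'K)+m^{3/2}MW(v'')\le\gamma Y_j(v)+2m^2M\sum_{i>j}Y_i(v). \tag{4}$$

This system is triangular. Put $Z:=m^{3/2}N$, so that $\sum_{i>n}Y_i\le Z$ and $Z(vK)\le\gamma Z(v)$. Define
$$\mathcal L:=\sum_{j\le n}\Gamma^{j-1}Y_j+\Gamma^nZ .$$
Since $2m^2M\sum_{j<i}\Gamma^{j-1}\le(\gamma'-\gamma)\Gamma^{i-1}$, inequality (4) gives $\mathcal L(vK)\le\gamma'\mathcal L(v)$. By (3),
$$W\le\sqrt m\,\mathcal L\le m^2\Gamma^n(W+N).$$
As $m^2\le\Gamma$, part (i) follows.

For (ii), apply (i) to the zero subspace and $N=\eta W_{\mathbf 1}^{[\kappa]}$, and let $\eta\downarrow0$. ∎

### 3.2 Hankel Matrices and the Balanced Realisation

Fix the constants
$$\ell=2m+1,\qquad\lambda=\frac1{12m^2d^3},\qquad\Lambda=\frac2\lambda,\qquad M=md^2\Lambda,\qquad Q=5m^3M\tau=120m^6d^5\tau .$$
The weighted Hankel matrices, indexed by words of length at most $\ell$, are
$$H(u,w):=\lambda^{|u|+|w|}f(uw),\qquad H_z(u,w):=\lambda^{|u|+|w|}f(uzw).$$
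They involve at most $4m+3$ sites. Let $P$ have rows $\lambda^{|u|}aK_u$, and let $S$ have columns $\lambda^{|w|}K_wb$. Then $H=PS$ and $H_z=PK_zS$. If $e$ is the unit vector of the empty word, then $a=e^\top P$ and $b=Se$.

The next lemma shows that one further site has a bounded effect on this window. Its proof applies Theorem 7(ii) and is deferred to Appendix A.

**Lemma 8 (Bounded shifts).** *The matrices $P$ and $S$ have rank $r$. For all row vectors $c\in\mathbb R^r$ and all $z$,*
$$|cK_zS|\le\Lambda|cS|,\qquad|PK_zc^\top|\le\Lambda|Pc^\top| .$$

Let $H=U\Sigma V^\top$ be a reduced singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. After a change of basis in the realisation, we may assume that
$$P=U\Sigma^{1/2},\qquad S=\Sigma^{1/2}V^\top .$$
This is a finite-window version of the canonical form of Balle et al. (2015). In particular, $|a_i|,|b_i|\le\sqrt{\sigma_i}$.

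Lemma 8 has two consequences. First, the matrices $L_z:=PK_zP^+$ satisfy
$$L_zP=PK_z,\qquad H_z=L_zH,\qquad\|L_z\|\le\Lambda . \tag{5}$$
Second, applying the lemma to coordinate vectors gives $|K_z(i,j)|\le\Lambda\chi_{ij}$, where
$$\chi_{ij}:=\min\{\sqrt{\sigma_i/\sigma_j},\sqrt{\sigma_j/\sigma_i}\}.$$
Call positive weights $h$ *slowly varying* if $\chi_{ij}h_j\le h_i$ for all $i,j$. Since $\|K_{ij}\|_1\le d^2\Lambda\chi_{ij}$, such weights satisfy
$$W_h(vK)\le MW_h(v). \tag{6}$$

### 3.3 Threshold Selection and Resolvent Bounds

The algorithm is the usual spectral reconstruction, with a particular rule for the threshold.

> **Algorithm 1: Thresholded Spectral Reconstruction**
>
> **Require:** $\delta>0$, and matrices with $\|\hat H-H\|\le\delta$ and $\|\hat H_z-H_z\|\le\delta$ for all $z$.
>
> 1. Compute the $m$ largest singular values $\hat\sigma_1,\dots,\hat\sigma_m$ of $\hat H$.
> 2. Choose $\theta=\delta Q^{13k}$, with $k\in\{m,\dots,5m\}$, such that for every $1\le n\le m$, fewer than $n$ of these values lie in $(\theta Q^{-13n},\theta Q^{13n})$.
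> 3. Discard the singular values of $\hat H$ that are at most $\theta$, and let $J$ be the pseudo-inverse of the result.
> 4. **Return** the series $\hat F$ with coefficients
> $$\hat f(z_1\cdots z_s)=e^\top\hat HJ\,\hat H_{z_1}J\cdots\hat H_{z_s}J\,\hat He .$$

Since $\theta>\delta$, the matrix $J$ has rank at most $m$. Factoring it gives a realisation $(\hat a,\hat K,\hat b)$ of $\hat F$ of dimension at most $m$.

We measure the proximity of the $i$th direction to the threshold by
$$g_i:=\min\{\sqrt{\sigma_i/\theta},\sqrt{\theta/\sigma_i}\}.$$

**Lemma 9 (Isolated threshold).** *A threshold as in step 2 exists. For any such threshold and every $n\ge1$, fewer than $n$ indices satisfy $g_i>Q^{-6n}$.*

The proof is a covering argument of the kind used in Cartan's lemma; see Appendix A. We now bound the resolvent of $K$ through the numbers $G_{ij}:=\sum_{s\ge0}\|(K^s)_{ij}\|_1$.

**Proposition 10 (Resolvent bounds).** *For all slowly varying weights $h$,*
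$$\sum_jG_{ij}h_j\le Q^{m+2}h_i . \tag{7}$$
*Moreover,*
$$\sum_{i,j}g_iG_{ij}g_j\le Q^{-8}. \tag{8}$$

*Proof.* Put $\gamma_j=1-\frac1{2\tau}-\frac j{2m\tau}$ for $0\le j\le m$, so that $\gamma_m=\kappa$. For consecutive rates, the constant in Theorem 7 is $\Gamma=1+4m^3M\tau\le Q$. With $e_i$ the $i$th coordinate row vector, summing a geometric series gives
$$\sum_jG_{ij}h_j=\sum_sW_h(e_iK^s)\le2\tau\,W_h^{[\gamma_0]}(e_i). \tag{9}$$
Now (6) and Theorem 7(ii) give (7).

For (8), we work from the distant singular values towards the threshold. Let $j_*=\lceil\log_2m\rceil\le m-1$. For $0\le j\le j_*$, define
$$\eta_j:=Q^{-6\cdot2^j},\qquad A_j(v):=\sum_i\min\{\eta_j,g_i\}\|v_i\|_1,\qquad N_j:=A_j^{[\gamma_j]} .$$
These weights are slowly varying, because their logarithms are $\frac12$-Lipschitz functions of $\log\sigma_i$.

Let $j<j_*$. Consider the subspace of $\mathbb R^r$ on which all coordinates with $g_i>\eta_{j+1}$ vanish. There $A_j=A_{j+1}\le N_{j+1}$. By Lemma 9, its codimension is less than $2^{j+1}$. Theorem 7(i) therefore gives
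$$N_j\le Q^{2^{j+1}}(A_j+N_{j+1}).$$
By Theorem 7(ii), this also holds for $j=j_*$ with $N_{j_*+1}:=0$.

We claim that $N_j(e_i)\le Q^{-3\cdot2^j}$, by downward induction. Indeed, $A_j(e_i)\le\eta_j$, and the induction hypothesis gives $N_{j+1}(e_i)\le\eta_j$. Hence $N_j(e_i)\le2Q^{-4\cdot2^j}\le Q^{-3\cdot 2^j}$.

Lemma 9 with $n=1$ gives $g_i\le Q^{-6}$ for all $i$, so $A_0=W_g$. By (9), the sum in (8) is at most $mQ^{-6}\cdot2\tau Q^{-3}\le Q^{-8}$. ∎

### 3.4 Error of the Spectral Estimate

We treat the estimate as the true system driven by a residual. Inequality (8) prevents this residual from amplifying itself.

**Theorem 11 (Stable truncation).** *The output of Algorithm 1 satisfies*
$$\sum_{k\ge0}\|\hat F_k-F_k\|_1\le Q^{73m}\delta .$$

*Proof.* Fix $T$ and work in the algebra $\bigoplus_{k\le T}\mathcal T_k$, discarding products of degree above $T$. Its norm $\|X\|_1=\sum_k\|X_k\|_1$ is submultiplicative. We identify a series with the sum of its terms. All quantities below are finite, and the final bound does not depend on $T$.

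For a row vector $x$ over this algebra, put $\|x\|_\vee:=\sup_{|c|\le1}\|xc\|_1$, where $c$ ranges over real columns. Then $\|xA\|_\vee\le\|A\|\|x\|_\vee$ for real matrices $A$, and $\|xB_z\|_\vee\le\|x\|_\vee$.

**Step 1: Bounds on the pseudo-inverse.** By construction,
$$\|J\|\le1/\theta,\qquad\|\hat HJ\|,\|J\hat H\|\le1,\qquad\|\hat HJ\hat H-\hat H\|\le\theta .$$
Since $\delta\le\theta$, it follows that
$$\|HJ\|,\|JH\|\le2,\qquad\|HJH-H\|\le5\theta . \tag{10}$$
The $i$th row of $SJ$ has norm at most $\sqrt{\sigma_i}/\theta$. As $SJ=\Sigma^{-1/2}U^\top HJ$, it also has norm at most $2/\sqrt{\sigma_i}$. Hence
$$|e_iSJ|\le2g_i/\sqrt\theta . \tag{11}$$

**Step 2: The residual.** Let $\hat{\mathbf H}=\sum_z\hat H_zB_z$ and $x=e^\top\hat HJ\sum_{s\ge0}(\hat{\mathbf H}J)^s$. Then
$$\hat F=x\hat He,\qquad x=(e^\top\hat H+x\hat{\mathbf H})J.$$
Define
$$x':=e^\top+\sum_zxL_zB_z,\qquad\nu:=1+d^2\Lambda\|x\|_\vee .$$
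Both $\|x\|_\vee$ and $\|x'\|_\vee$ are at most $\nu$. By (5),
$$x=(x'H+y)J,\qquad\|y\|_\vee\le\delta\nu, \tag{12}$$
where $y=e^\top(\hat H-H)+\sum_zx(\hat H_z-H_z)B_z$.

Put $\rho:=(x-x')P$. Directly, $\|\rho_i\|_1\le2\nu\sqrt{\sigma_i}$. On the other hand, (12) gives
$$\rho S=x'(HJH-H)+yJH .$$
By (10), $\|\rho S\|_\vee\le7\theta\nu$. Testing against the $i$th column of $V$ gives $\sqrt{\sigma_i}\|\rho_i\|_1\le7\theta\nu$. Together, these bounds give
$$\|\rho_i\|_1\le7\nu\sqrt\theta\,g_i . \tag{13}$$
By (5), $x'P=a+xPK$, so $xP=a+xPK+\rho$. With $R=\sum_sK^s$, this yields
$$xP=(a+\rho)R,\qquad x'P=aR+\rho(R-I). \tag{14}$$
The $(i,j)$ entries of $R$ and of $R-I$ have norm at most $G_{ij}$.

**Step 3: Stability.** Write (12) as $x=(x'P)SJ+yJ$. By (11), (13) and (14),
$$\|x\|_\vee\le2\sum_{i,j}|a_i|G_{ij}\frac{g_j}{\sqrt\theta}+14\nu\sum_{i,j}g_iG_{ij}g_j+\frac{\delta\nu}\theta .$$
For the first sum, use $g_j/\sqrt\theta\le\sigma_j^{-1/2}$ and (7) with $h_j=\sigma_j^{-1/2}$. For the second, use (8). Since $\delta/\theta\le Q^{-13}$, we obtain
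$$\|x\|_\vee\le2mQ^{m+2}+15Q^{-8}\nu .$$
As $M\le Q/5$, this gives $\nu\le1+2MQ^{m+2}+\nu/2$. Hence $\nu\le Q^{m+3}$.

**Step 4: The error.** Since $He=Pb$ and $F=aRb$, equation (14) gives
$$\hat F-F=\rho Rb+x(\hat H-H)e .$$
Use $\|\rho_i\|_1\le7\nu\theta/\sqrt{\sigma_i}$ and (7) with $h_j=\sqrt{\sigma_j}$. Then
$$\|\hat F-F\|_1\le7m\nu\theta Q^{m+2}+\nu\delta\le Q^{2m+6}\theta .$$
Finally, $\theta\le Q^{65m}\delta$ and $67m+6\le73m$. Let $T\to\infty$. ∎

## 4 Recovery of the State

A state does not satisfy the hypothesis of Section 3, because $\|\omega_k\|_1=1$. Under minorisation, we learn $\tilde\omega$ and restore the subtracted term. Otherwise, we discount $\omega$ at a rate that depends on $t$. In both cases $\kappa=1-1/\tau$, with $\tau$ as in Theorem 5.

> **Algorithm 2: Learning a Finitely Correlated State**
>
> **Require:** Estimates in $[-1,1]$, accurate to $\zeta>0$, of $\operatorname{tr}(O_w\omega_{|w|})$ for $1\le|w|\le4m+3$.
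>
> 1. Let $F=\tilde\omega$ under Assumption 3, and $F_k=\kappa^k\omega_k$ otherwise. Estimate the coefficients of $F$ by substitution, using (1) in the first case.
> 2. Run Algorithm 1 with $\delta=6\zeta$ to obtain $(\hat a,\hat K,\hat b)$.
> 3. Under Assumption 3, **return**
> $$\hat\omega_k=\kappa^{-1}\hat a\hat K\big[(I+\tfrac\alpha\kappa\hat b\hat a)\hat K\big]^{k-1}\hat b .$$
> Otherwise, **return** $\hat\omega_k=\kappa^{-k}\hat a\hat K^k\hat b$.

**Proposition 12.** *If $24tQ^{73m}\zeta\le1$, then $\|\hat\omega_k-\omega_k\|_1\le24kQ^{73m}\zeta$ for $1\le k\le t$.*

*Proof.* In both cases $F$ has dimension at most $m$ and $\|F_k\|_1=\kappa^k$. Formula (1) has $2^{k-1}$ terms, each with at most $k$ factors. A coefficient of length $k$ is therefore estimated within $4^k\zeta$.

Bound the operator norm by the sum of the absolute entries. Since $4d^2\lambda\le1/6$, every Hankel matrix has error at most
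$$4\zeta\Big(\sum_{k\ge0}(4d^2\lambda)^k\Big)^2\le6\zeta .$$
Theorem 11 gives $\sum_k\|\hat F_k-F_k\|_1\le\eta:=6Q^{73m}\zeta$. Without minorisation, $\kappa^t\ge1/2$, so the error is at most $2\eta$.

Under minorisation, consider the formal sums
$$\Omega=\sum_{k\ge1}\omega_k,\qquad\Psi=\kappa^{-1}\sum_{k\ge1}F_k,$$
and define $\hat\Omega,\hat\Psi$ likewise. Identity (1) says that $1+\alpha\Omega=(1-\alpha\Psi)^{-1}$. Expanding step 3 gives the same relation for the estimates. By the resolvent identity,
$$\hat\Omega-\Omega=(1+\alpha\hat\Omega)(\hat\Psi-\Psi)(1+\alpha\Omega).$$
The middle factor has no constant term, and its terms have total trace norm at most $2\eta$.

Suppose inductively that $\|\hat\omega_i\|_1\le2$ for $i<k$. Taking the part of degree $k$ gives
$$\|\hat\omega_k-\omega_k\|_1\le2\eta\max\{1,\,3\alpha+2\alpha^2k\}\le4k\eta .$$
For $k\le t$ this is at most one, which continues the induction. ∎

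*Proof of Theorem 5.* Take $\zeta=\varepsilon/(24tQ^{73m})$ and $L=4m+3$. There are fewer than $2d^{2L}$ words to consider. For each word, measure the factors of $O_w$ on separate sites and multiply the outcomes. The product lies in $[-1,1]$ and has mean $\operatorname{tr}(O_w\omega_{|w|})$.

By Hoeffding's inequality, $\lceil2\zeta^{-2}\log(4d^{2L}/\beta)\rceil$ copies per word make all averages accurate to $\zeta$ with probability at least $1-\beta$. Proposition 12 gives the error bound. Substituting $Q=120m^6d^5\tau$ gives the number of copies. All matrices in the algorithms have size $d^{O(m)}$. ∎

The same estimate gives a quantitative form of the classical fact that a finite window determines a finite-dimensional series.

**Corollary 13 (Stable identifiability).** *Any two FCSs of dimension at most $m$ satisfy*
$$\|\omega_t-\omega'_t\|_1\le48\,t\,Q^{73m}\,\|\omega_{4m+3}-\omega'_{4m+3}\|_1$$
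*with $\tau=2t$. If both satisfy Assumption 3 with the same $\alpha$, one may take $\tau=1/\alpha$.*

*Proof.* Take $\zeta>\|\omega_{4m+3}-\omega'_{4m+3}\|_1$. The exact coefficients of $\omega$ are a valid input to Algorithm 2 for both states. If $24tQ^{73m}\zeta\le1$, apply Proposition 12 twice. Otherwise, use $\|\omega_t-\omega_t'\|_1\le2$. In either case the distance is at most $48tQ^{73m}\zeta$. Let $\zeta$ decrease to its infimum. ∎

## 5 Lower Bounds

We give two hard families, both of which are classical. The first concerns the number of copies, and the second concerns running time.

### 5.1 Coin-Mixture Model

This construction uses moment matching, a standard method for mixture lower bounds (see Wu and Yang, 2020). We allow $\alpha=0$ to mean that no minorisation is imposed.

**Theorem 14.** *Let $T=\min\{t,\lfloor1/(10\alpha)\rfloor\}\ge160m^2$. Suppose a learner makes arbitrary joint measurements on $N$ copies of $\omega_L$. Suppose it estimates $\omega_t$ within $1/2$, with probability at least $2/3$, for every stationary binary $m$-state HMM satisfying Assumption 3. Then*
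$$N\ge\frac13\Big(\frac T{80mL}\Big)^{2m-1}.$$

*Proof.* Put $n=2m-1$ and $h=40n/T$, so that $nh\le1$. Define two priors by the weights $2^{1-n}\binom nj$ on the even and on the odd $j\in\{0,\dots,n\}$, respectively. Each has $m$ atoms.

In each model the hidden state $j$ starts from its prior and emits Bernoulli$(jh)$ symbols. After each step it is redrawn from the prior with probability $\alpha$, and otherwise stays fixed. Both models are stationary. They satisfy Assumption 3 because the sub-stochastic kernel of Remark 4 is $(1-\alpha)I$.

With probability at least $0.9$, no redraw occurs among the first $T$ sites. Given this event and $j$, the number of ones has mean $40nj$ and variance at most $40n^2$. By Chebyshev's inequality, rounding recovers $j$ with conditional probability at least $0.9$. Thus some test identifies the model with probability at least $0.8$, and $\|\omega_t-\omega_t'\|_1\ge1.2$. The learner must therefore distinguish the models with probability at least $2/3$.

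On a stretch of $s$ sites with no redraw, the difference of the laws is
$$2^{1-n}\sum_{j=0}^n(-1)^j\binom nj\mathrm{Ber}(jh)^{\otimes s}.$$
The sum is an $n$th finite difference with step $h$. The $n$th derivative of $p\mapsto\mathrm{Ber}(p)^{\otimes s}$ has $\ell_1$ norm at most $(2s)^n$. Hence the total variation distance on the stretch is at most $(hs)^n$.

Given the redraw times, the stretches are independent and their lengths sum to $L$. One window therefore has total variation distance at most $(hL)^n$, and $N$ windows have distance at most $N(hL)^n$. Measurements cannot increase this distance. It must be at least $1/3$, and $h\le80m/T$. ∎

For fixed $m$ and $L$, the bound has order $t^{2m-1}$ without minorisation. With minorisation and $t\ge1/\alpha$, it has order $\alpha^{-(2m-1)}$. In particular, no uniform $O(t^2)$ bound from a fixed window holds for all FCSs of dimension $m\ge2$.

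### 5.2 Noisy-Parity Model

A learner with access to all $t$ sites is not covered by Theorem 14. For such learners we adapt the parity encoding of Kearns et al. (1994).

In *block-sparse noisy parity*, there are unknown keys $i_1,\dots,i_k\in[n]$. An example consists of a uniform $x\in\{0,1\}^{k\times n}$ and the label $\bigoplus_jx_{j,i_j}$, flipped with probability $1/10$. Randomly partitioning the variables and padding the blocks puts any $k$-sparse parity in this form with probability at least $e^{-k}$. The known algorithms for sparse noisy parity take time $n^{\Omega(k)}$ (see Valiant, 2015).

**Proposition 15.** *Suppose a learner receives copies of $\omega_t$ and outputs, with probability at least $2/3$, a matrix product operator within $1/10$ of $\omega_t$. Suppose it does so for every FCS of dimension at most $m$, in time $c(m)(dt)^{o(m)}$. Then block-sparse noisy parity can be learned to prediction error below $1/4$ in time $c'(k)n^{o(k)}$, by a quantum algorithm if the learner is quantum.*

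*Proof.* Put $s=1/(100kn)$, and encode an example in $k$ phases. At each step of phase $j$, with probability $s$, emit a separator and end the phase. Otherwise, draw $i$ uniformly from $[n]$ and emit it together with a bit. The bit is $x_{j,i}$ at the first occurrence of $i$ in that phase, and a fresh fair bit at later occurrences. After phase $k$, emit the label and then blanks. This encoding does not use the keys.

The bits emitted before the label are independent and fair. If every key occurs in its phase, the label is the noisy parity of the bits at the first occurrences of the keys. Otherwise, it is an independent fair bit.

Five hidden states per phase generate this law. Four record the running parity and whether the current key has occurred, and one records that an earlier key was missed. Three further states emit the label, and one emits blanks. Thus $m=5k+4$ and $d=2n+4$.

A given key is missed with probability at most $sn=1/(100k)$. Take $t=200k/s$. By Markov's inequality, the label falls beyond site $t$ with probability at most $0.01$. The best prediction of the label from the other symbols therefore has error at most $0.12$, counting this last event as an error.

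Run the learner on encoded examples. For a fresh $x$, generate its encoding with the label left open, and choose the label with the larger diagonal entry of $\hat\omega_t$. Whenever this choice differs from the optimal one, the gap between the two true entries is at most the sum of their estimation errors. The excess error is thus at most $\|\hat\omega_t-\omega_t\|_1\le0.1$, and the total is at most $0.22$. ∎

## 6 Conclusion

We showed that finitely correlated states of fixed dimension can be learned in polynomial time from local measurements, with no condition on their Hankel matrices. The analysis reduces the problem to a contractive series and then controls spectral truncation through a triangular system of norms. Under minorisation, the sub-stochastic series contracts at a rate independent of the chain length, which gives a quadratic dependence on that length.

Several questions remain. Our constants are large, and earlier bounds are better for well-conditioned states. The output is not guaranteed to be positive. We have not determined the best constant in the exponent, or whether $t^2$ can be replaced by $t$ under minorisation.

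## Appendix A. Proofs From the Contractive Series Section

### Proof of Lemma 8 (Bounded shifts)

Put $\lambda_0=\lambda/d=1/(12m^2d^4)$ and
$$W(v):=\sup_{s\ge0}\lambda_0^s\|vK^sb\|_1 .$$
This is finite by (2), and it is a norm because the vectors $K_wb$ span $\mathbb R^r$. It is admissible, and $W(vK)\le W(v)/\lambda_0$.

Apply Theorem 7(ii) with $\gamma=1$ and $\gamma'=2$, so that $\Gamma\le3m^2/\lambda_0$. For $c\in\mathbb R^r$ and $s\ge\ell+1=2m+2$, we obtain
$$\lambda_0^s\|cK^sb\|_1\le(2\lambda_0)^s\Gamma^{m+1}W(c)\le(12m^2\lambda_0)^{m+1}W(c)=d^{-2(\ell+1)}W(c). \tag{15}$$
Hence the supremum defining $W(c)$ is attained at some $s\le\ell$.

Let $\phi_s=\big(\sum_{|w|=s}(cK_wb)^2\big)^{1/2}$. There are $d^{2s}$ words of length $s$, so
$$d^{-s}\phi_s\le\|cK^sb\|_1\le d^s\phi_s .$$
It follows that $W(c)\le\max_{s\le\ell}\lambda^s\phi_s\le|cS|$. In particular, $S$ has rank $r$. Inequality (15) also gives $\lambda^{\ell+1}\phi_{\ell+1}\le W(c)\le|cS|$. Therefore,
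$$\lambda^2|cK_zS|^2\le\sum_{s=1}^{\ell+1}\lambda^{2s}\phi_s^2\le2|cS|^2 .$$

The transposed realisation $(b^\top,K^\top,a^\top)$ is minimal and generates the operators $F_k$ with their sites reversed. Reversal preserves the trace norm, so the same argument proves the assertions about $P$. ∎

### Proof of Lemma 9 (Isolated threshold)

Consider the at most $m$ points $\log(\hat\sigma_i/\delta)/(13\log Q)$ with $\hat\sigma_i>0$. If an integer $k$ fails the test in step 2, some interval $(k-n_k,k+n_k)$ contains at least $n_k$ of them. That interval contains $2n_k-1$ integers.

From the intervals of the failing candidates, choose a minimal subfamily with the same union. No real number belongs to more than two of its members. Hence $\sum n_k\le2m$ over the subfamily, and at most $4m$ candidates fail. There are $4m+1$ candidates, so one succeeds.

The second assertion is immediate for $n>m$. For $n\le m$, the inequality $g_i>Q^{-6n}$ means that $\sigma_i\in(\theta Q^{-12n},\theta Q^{12n})$. Then $\sigma_i>\delta Q^m\ge2\delta$. Weyl's inequality gives $\hat\sigma_i\in[\sigma_i/2,2\sigma_i]$, so $\hat\sigma_i\in(\theta Q^{-13n},\theta Q^{13n})$. By step 2, fewer than $n$ indices have this property. ∎

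## References

K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 2023.

Ş. K. Alkır, N. Saldı, B. Anahtarcı and C. D. Karıksız. Maximum entropy inverse reinforcement learning for mean-field games with average reward. arXiv:2606.16759, 2026.

C. Bădescu and R. O'Donnell. Improved quantum data analysis. *STOC*, 2021.

B. Balle, P. Panangaden and D. Precup. A canonical form for weighted automata and applications to approximate minimization. *LICS*, 2015.

T. Baumgratz, D. Gross, M. Cramer and M. B. Plenio. Scalable reconstruction of density matrices. *Physical Review Letters*, 2013.

M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.

M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516, 2023.

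M. Fannes, B. Nachtergaele and R. F. Werner. Finitely correlated states on quantum spin chains. *Communications in Mathematical Physics*, 1992.

D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

A. Kulesza, N. R. Rao and S. Singh. Low-rank spectral learning. *AISTATS*, 2014.

A. Kulesza, N. Jiang and S. Singh. Low-rank spectral learning with weighted loss functions. *AISTATS*, 2015.

A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

S. M. Ross. Non-discounted denumerable Markovian decision models. *Annals of Mathematical Statistics*, 1968.

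M.-P. Schützenberger. On the definition of a family of automata. *Information and Control*, 1961.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
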